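# Limits of Bounded-Memory Denoising in Rotationally Invariant Approximate Message Passing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much memory the denoisers of rotationally invariant generalized approximate message passing (RI-GAMP) need. For Gaussian designs, the latest iterate is enough. We show that this fails for a large class of spectra, including the Beta ensemble on which RI-GAMP was first tested. If the denoisers read the last $L$ iterates with relative rounding error $\eta$, then $t$ iterations are worth at most $O(L\log(t/\eta))$. The lower bound holds for every prior and channel, and for time-varying nonlinear denoisers. For noiseless regression with a Gaussian prior, we construct denoisers that match it up to a constant. At distance $\Delta$ from the phase transition of Vector AMP, a bounded window requires $t/\eta\ge e^{\Omega(1/\Delta)}$, whereas a window of length $O(1/\Delta)$ succeeds with $t$ and $1/\eta$ polynomial in $1/\Delta$. We also prove error floors in exact arithmetic.

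## 1 Introduction

A generalized linear model (GLM) links an unknown signal $\boldsymbol x^*\in\mathbb R^d$ to observations
$$y_i=q\big((\boldsymbol A\boldsymbol x^*)_i,\varepsilon_i\big),\qquad i=1,\dots,n,\tag{1}$$
through a design $\boldsymbol A\in\mathbb R^{n\times d}$, a known channel $q$ and noise variables $\varepsilon_i$. For rotationally invariant designs, Venkataramanan, Kögler and Mondelli [VKM22] introduced RI-GAMP. In their experiments it comes close to Vector AMP (VAMP) [RSF19] without computing a singular value decomposition.

The denoisers proposed in [VKM22] read every past iterate, and the authors make two observations about this choice. First, it matters: with Beta-distributed singular values, denoisers that read only the latest iterate perform poorly. Second, it has a cost: the denoisers invert covariance matrices of growing size, and the algorithm eventually becomes unstable. The natural improvement is to restrict the denoisers to a sliding window.

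Existing theory gives reason to expect this to work. For Gaussian designs, single-iterate denoisers are optimal among first-order methods at every iteration [CMW20, MW22]. Long memory does not improve Bayes-optimal VAMP either [Tak22]. In this paper we show that it does not work for RI-GAMP, and we determine the loss.

**Main contributions.** We consider non-square designs whose singular values have a Hölder density that is positive at zero. Suppose the denoisers read the last $L$ iterates, stored with relative error $\eta$, and let
$$t_{\rm eff}=\min\{t,\;L\log(t/\eta)\}.\tag{2}$$

- After $t$ iterations, no choice of denoisers beats VAMP given only $\min(n,d)-cd/t_{\rm eff}$ noiseless linear measurements (Theorem 1).
- For noiseless regression with a Gaussian prior and a non-increasing Lipschitz density, the optimal excess error is $\Theta(1/t_{\rm eff})$ once $\eta$ is polynomially small in $t$ (Theorem 2(a)). It is thus governed by the *product* of the window length and the number of bits.
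- For discrete priors, bounded and long windows are exponentially separated at the phase transition (Corollary 3.1 and Theorem 2(b)).
- Without any rounding, and for a Gaussian prior, no sequence of single-iterate denoisers converges below a fixed error floor. Time-invariant linear denoisers have an excess error of at least $c/L$ (Theorem 3).

**Proof idea.** We attach a polynomial to each iterate and apply a Faber-type transform that removes the free cumulants from state evolution. After this transform, the response of iterate $i$ to an error in iterate $j$ has degree at most $i-j$. A window of length $L$ forces it to vanish at the origin to order at least $(i-j)/2L$. Such *incomplete polynomials* are small near the origin, an idea going back to Lorentz [Lor77]. Recovering the signal along small singular values, however, requires rapid variation there.

**Windows vs. other forms of memory.** Our bounds concern RI-GAMP itself, with its full Onsager correction. They do not apply to algorithms that also keep a recursively updated vector, such as gradient descent or Memory AMP [LHK22]. For this reason they cannot follow from matrix-vector lower bounds such as [DEM26]. The term $t$ in (2) is the classical limit on Krylov methods. The term $L\log(t/\eta)$ is the new part.

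**Other related work.** AMP with free-cumulant corrections originates in [OÇW16] and was analyzed in [Fan22, ZWF21]. Spectrally initialized VAMP for GLMs is studied in [ZJVM26]. In spiked matrix models, [BCMS22] argue that AMP with one-step memory is suboptimal, and attribute this to missing matrix preprocessing; see also [DLM24]. Convolutional AMP [Tak21] can diverge on ill-conditioned designs, and [HLK26] study truncated memory and round-off in particular algorithms. To our knowledge, no earlier lower bound separates memory lengths over all denoisers.

Two of our lemmas adapt known ideas. Lemma A.1 is a rectangular GLM version of the representation of Liu and Ma [LM24], whose polynomials are the free Appell polynomials of [Ans04]. Lemma A.2 is the divergence-free denoising bound of [MP17].

## 2 Preliminaries

**Notation and definitions.** Let $n/d=\delta$, $\delta_*=\min(\delta,1)$ and $\beta=\min(\delta,1/\delta)$. Fix $\delta_0\in(0,1)$ and assume throughout that $\delta\ge\delta_0$ and $|\delta-1|\ge\delta_0$. Positive constants $c,C$ depend only on $\delta_0$ and on the density $\rho$ below. In particular, they are uniform as $\delta\to\infty$.

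The empirical laws of $\boldsymbol x^*$ and $\boldsymbol\varepsilon$ converge in Wasserstein-2 distance to those of $X_*$ and $\varepsilon$, with $\mathbb E X_*^2=1$. Let $\mathrm{mmse}(\gamma)$ be the minimum mean squared error of estimating $X_*$ from $X_*+\mathcal N(0,1/\gamma)$, and set
$$v(\gamma)=\frac{\mathrm{mmse}(\gamma)}{1-\gamma\,\mathrm{mmse}(\gamma)}.\tag{3}$$
Since $\mathrm{mmse}(\gamma)\le1/(1+\gamma)$, we have $v(\gamma)\le1$.

**The design.** The matrix $\boldsymbol A$ is independent of $(\boldsymbol x^*,\boldsymbol\varepsilon)$ and bi-rotationally invariant in law. The empirical law of its $\min(n,d)$ singular values converges almost surely to a compactly supported law, and $\|\boldsymbol A\|_{\rm op}$ converges to the top $s_+$ of the support. We write the limit law as $2\rho(u)\,du$ on $[0,\infty)$, with $\rho$ even.

Let $\nu$ be the limiting eigenvalue law of $\boldsymbol A^{\sf T}\boldsymbol A$. For a real polynomial $p$, put $\|p\|_\rho^2=\int p(u^2)^2\rho(u)\,du$. Then
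$$\int p^2\,d\nu=(1-\delta_*)\,p(0)^2+\delta_*\|p\|_\rho^2.\tag{4}$$

**Free cumulants.** Let $K(z)=\sum_{j\ge0}\kappa_{2(j+1)}z^j$ collect the limiting rectangular free cumulants, and let $\mathcal R(z)=zK(z)$. The moment-cumulant relation ([BG09]; [VKM22, Appendix A]) states that, for large $|x|$,
$$\mathcal R(D(x))=\mathcal M(x),\quad\text{where}\quad \mathcal M(x)=\frac1\delta\int\frac{\lambda\,d\nu(\lambda)}{x-\lambda},\quad D(x)=\frac{(1+\mathcal M(x))(1+\delta\mathcal M(x))}{x}.\tag{5}$$
With $T=(1+\mathcal R)(1+\delta\mathcal R)$, the inverse of $D$ near infinity is therefore $\mathsf x(z)=T(z)/z$.

## 3 RI-GAMP with a Bounded Window

**Algorithm.** Starting from $\boldsymbol s^1=h_1(\boldsymbol y)$, RI-GAMP with *window* $L$ computes
$$\begin{aligned}
\boldsymbol x^t&=\boldsymbol A^{\sf T}\boldsymbol s^t-\sum_{i<t}\mathsf b_{ti}\hat{\boldsymbol x}^i,&\hat{\boldsymbol x}^t&=f_t(\tilde{\boldsymbol x}^{t-L+1},\dots,\tilde{\boldsymbol x}^t),\\
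\boldsymbol r^t&=\boldsymbol A\hat{\boldsymbol x}^t-\sum_{i\le t}\mathsf a_{ti}\boldsymbol s^i,&\boldsymbol s^{t+1}&=h_{t+1}(\boldsymbol r^{t-L+1},\dots,\boldsymbol r^t,\boldsymbol y).
\end{aligned}\tag{6}$$
The denoisers act row-wise, and arguments with non-positive index are omitted. The stored iterate is $\tilde{\boldsymbol x}^t=\boldsymbol x^t+\sigma_t\boldsymbol\xi^t$, where the $\boldsymbol\xi^t$ are independent standard Gaussian vectors that model round-off. Everything else is exact. If all $\sigma_t=0$ and $L\ge t$, this is the algorithm of [VKM22].

**State evolution.** Fix $t$. The limits of the iterates are described by
$$X=\boldsymbol\mu X_*+W,\quad \tilde X_i=X_i+\sigma_i\xi_i,\quad \hat X_i=f_i(\dots,\tilde X_i),\quad S_i=h_i(\dots,R_{i-1},q(G,\varepsilon)).$$
Here $X_*$, $W\sim\mathcal N(0,\boldsymbol\Omega)$ and $\xi\sim\mathcal N(0,\boldsymbol I_t)$ are independent, and $(G,R_1,\dots,R_t)$ is a centered Gaussian vector independent of $\varepsilon$. The covariances are recalled in Appendix A. Define
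$$\phi_i=\mathbb E\,\partial_GS_i,\qquad \Phi_{ij}=\mathbb E\,\partial_{R_j}S_i,\qquad \Psi_{ij}=\mathbb E\,\partial_{\tilde X_j}\hat X_i,\qquad \boldsymbol N=\boldsymbol\Phi\boldsymbol\Psi .$$
Then $\boldsymbol\mu=\delta K(\boldsymbol N)\boldsymbol\phi$. We use the limiting Onsager coefficients $\mathsf a=\boldsymbol\Psi K(\boldsymbol N)$ and $\mathsf b=\delta K(\boldsymbol N)\boldsymbol\Phi$. The window constrains state evolution through
$$N_{ij}=0\quad\text{unless}\quad1\le i-j\le2L-1.\tag{7}$$

We always make the regularity assumption of [VKM22].

**(A1)** The functions $f_i$ and $h_i(\cdot,q(\cdot,\cdot))$ are Lipschitz, and the partial derivatives above exist and are continuous on a set of probability one.

Under (A1), almost surely,
$$\mathrm{MSE}_t:=\lim_{d\to\infty}\frac1d\|\hat{\boldsymbol x}^t-\boldsymbol x^*\|^2=\mathbb E(\hat X_t-X_*)^2.$$
Without rounding, this is [VKM22, Theorem 1]. Its proof substitutes $\boldsymbol x^i-\mu_i\boldsymbol x^*$ into the state evolution theorem [ZWF21, Theorem 2.6 and Remark 2.7], which allows side information independent of $\boldsymbol A$. Adding $\boldsymbol\xi^1,\dots,\boldsymbol\xi^t$ to the side information gives the statement with rounding.

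For $\eta\in(0,1/2]$, we say that the algorithm has *rounding level* $\eta$ if
$$\sigma_i>0\quad\text{and}\quad\sigma_i^2\ge\eta^2\,\mathbb EX_i^2\qquad\text{for all }i.\tag{8}$$
Thus $\log_2(1/\eta)$ plays the role of the number of significant bits.

**Main results.** The lower bounds use the first of the following assumptions, and the constructions use the second.

**(A2)** $\rho$ is $\alpha$-Hölder on $\mathbb R$ for some $\alpha\in(0,1)$, and $\rho(0)>0$.

**(A3)** $\rho$ is Lipschitz on $\mathbb R$ and non-increasing on $[0,\infty)$.

Assumption (A3) implies (A2). Both hold for the $\sqrt6\cdot\mathrm{Beta}(1,2)$ singular values used in [VKM22], for which $\rho(u)=(1-|u|/\sqrt6)_+/\sqrt6$.

**Theorem 1 (Lower bound).** *Assume (A2). There is $c>0$ such that, for every prior and channel, every RI-GAMP with window $L$ and rounding level $\eta$, and all $t\ge1$ and $\gamma>0$,*
$$\gamma\,\mathrm{mmse}(\gamma)\ \ge\ \delta_*-\frac{c}{t_{\rm eff}}\qquad\Longrightarrow\qquad \mathrm{MSE}_t\ge\mathrm{mmse}(\gamma).$$
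*The same bound holds for any estimator that is a function of all of $\tilde X_1,\dots,\tilde X_t$.*

The constant does not depend on the Lipschitz constants of the denoisers. For comparison, in noiseless linear regression with $\delta<1$, the signal-to-noise ratio of VAMP evolves as $\gamma\mapsto\delta/((1-\delta)v(\gamma))$. It stops at the first solution of $\gamma\,\mathrm{mmse}(\gamma)=\delta$. A window therefore costs at least as much as discarding $cd/t_{\rm eff}$ measurements.

Call a prior *discrete* if it is finitely supported and not a point mass. For such a prior, VAMP has its exact-recovery transition at $\delta_c=\max_\gamma\gamma\,\mathrm{mmse}(\gamma)<1$. Let $\gamma_c$ be a maximizer.

**Corollary 3.1.** *In the setting of Theorem 1:*

*(a) If $X_*\sim\mathcal N(0,1)$, then $\mathrm{MSE}_t\ge1-\delta_*+c/t_{\rm eff}$.*

*(b) If the prior is discrete and $\delta=\delta_c+\Delta<1$ with $\Delta>0$, then $\mathrm{MSE}_t<\mathrm{mmse}(\gamma_c)$ requires*
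$$t/\eta\ \ge\ \exp\big(c/(L\Delta)\big).$$

For (a), choose $\gamma$ with $\gamma/(1+\gamma)=\delta_*-c/t_{\rm eff}$. For (b), choose $\gamma=\gamma_c$. In (a), the term $1-\delta_*$ is the Bayes error of noiseless linear regression.

**Theorem 2 (Matching constructions).** *Assume (A3) and $\boldsymbol y=\boldsymbol A\boldsymbol x^*$.*

*(a) For all $L,t\ge1$ and $\eta\le(2t)^{-C}$, there is an RI-GAMP with linear denoisers, window $L$ and rounding level $\eta$ such that*
$$\mathrm{MSE}_t\le1-\delta_*+C/t_{\rm eff}.$$

*(b) Let the prior be discrete, $\delta=\delta_c+\Delta<1$ with $\Delta>0$, and $\epsilon\in(0,1)$. For $\eta\le c\sqrt\epsilon\,\Delta^C$, there is an RI-GAMP with window $L\le C/\Delta$ and rounding level $\eta$ such that $\mathrm{MSE}_t\le\epsilon$ for some $t\le C\Delta^{-2}\log(2/\epsilon)$.*

So, when $t$ and $1/\eta$ are polynomial in $1/\Delta$, the window needed to cross the transition is $1/\Delta$ up to a logarithmic factor. For a Gaussian design, the window $L=1$ suffices.

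**Exact arithmetic.** The last result involves no rounding, so it applies to the algorithm of [VKM22] as it stands.

**Theorem 3.** *Assume (A2), $X_*\sim\mathcal N(0,1)$ and $\sigma_i=0$ for all $i$. The following hold for every channel.*

*(a) If $L=1$, then $\limsup_{t}\mathrm{MSE}_t\ge1-\delta_*+c$ for every sequence of denoisers.*

*(b) If the window is $L$, and $\phi_t$ and $\sum_jN_{tj}$ are eventually constant in $t$, then $\liminf_t\mathrm{MSE}_t\ge1-\delta_*+c/L$.*

The hypothesis of (b) holds, for example, for time-invariant linear denoisers in linear regression. Neither floor vanishes as the noise tends to zero or as $\delta\to\infty$.

The $\limsup$ in (a) cannot be replaced by a $\liminf$. The schemes of Theorem 2(a) also work without rounding, and running longer and longer ones in succession approaches $1-\delta_*$ along a subsequence. We leave open whether (a) extends to each fixed $L\ge2$, with a floor depending on $L$.

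## 4 Proof Sketch of Theorem 1

Appendix A associates to iterate $i$ a polynomial $e_i$, which describes its response to the signal. It also defines polynomials $p_{ij}$, which describe its response to the rounding of iterate $j$. Two linear transforms send these to
$$\boldsymbol E(\zeta)=\zeta(\boldsymbol I-\zeta\boldsymbol N)^{-1}\boldsymbol\phi,\qquad \boldsymbol F(\zeta)=\zeta\boldsymbol N(\boldsymbol I-\zeta\boldsymbol N)^{-1}.\tag{9}$$
Appendix B shows that $\|p\|_\rho$ controls the transform of $p$ on a region $\mathcal O$, which is tangent to the imaginary axis at the origin. This is where $\rho(0)>0$ and $\delta\ne1$ are used.

The argument in Appendix C then has three steps.

1. By (8), the suitably scaled entries of $\boldsymbol F$ are of size $1/\eta$ on $\mathcal O$.
2. By (7), these entries are incomplete polynomials. The bound therefore extends to a full disc of radius $c/L$ around the origin.
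3. An estimator that beats Theorem 1 yields a polynomial that equals $1$ at the origin and is small on $\mathcal O$. By step 2, it is at most $\mathrm{poly}(t/\eta)$ on the disc. The maximum principle rules this out.

## Appendix A: State Evolution in Terms of Polynomials

### A.1 Solving the covariance recursion

For a power series $f(z,z')=\sum f_{ij}z^iz'^j$ and a $t\times t$ matrix $\boldsymbol C$, write $f\cdot\boldsymbol C=\sum f_{ij}\boldsymbol N^i\boldsymbol C(\boldsymbol N^{\sf T})^j$. The sum is finite because $\boldsymbol N$ is nilpotent. For a function of one variable, write $f[z,z']=(f(z)-f(z'))/(z-z')$. Put $\mathsf r=\mathcal R[z,z']$, $\mathsf k=K[z,z']$ and
$$\boldsymbol\Delta=\mathbb E\,SS^{\sf T},\qquad \boldsymbol\Gamma=\mathbb E(\boldsymbol\phi X_*+\boldsymbol\Phi\hat X)(\boldsymbol\phi X_*+\boldsymbol\Phi\hat X)^{\sf T},\qquad \boldsymbol\Sigma=\mathrm{Cov}(\boldsymbol\phi G+\boldsymbol\Phi R).$$
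The recursion in [VKM22, Section 3] gives
$$\boldsymbol\Omega=\delta\,\mathsf r\cdot\boldsymbol\Delta+\delta\,\mathsf k\cdot\boldsymbol\Gamma,\qquad \boldsymbol\Sigma=\mathsf r\cdot\boldsymbol\Gamma+zz'\mathsf k\cdot\boldsymbol\Delta.\tag{10}$$
The first identity is their formula for the covariance of $W$. The second is their formula for the covariance of $(G,R)$, multiplied by $(\boldsymbol\phi,\boldsymbol\Phi)$ on the left and by its transpose on the right.

Let $V=\hat X-\boldsymbol\Psi\tilde X$, and let $\boldsymbol\Delta^\circ\succeq0$ be the second-moment matrix of $S-\boldsymbol\phi G-\boldsymbol\Phi R$. By Stein's lemma,
$$\mathbb E\,V_iW_j=\mathbb E\,V_i\xi_j=0\qquad\text{for all }i,j.\tag{11}$$
Under (A1), Stein's lemma also holds for singular covariances: add an independent Gaussian vector and let its variance tend to zero.

Define two power series in $z$, whose coefficients are polynomials in $\lambda$:
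$$Q(z;\lambda)=\frac1{T(z)-\lambda z},\qquad P(z;\lambda)=\frac{(1+\mathcal R(z))Q(z;\lambda)-1}{z}.$$
Set $\boldsymbol e(\lambda)=\lambda Q(\boldsymbol N;\lambda)\boldsymbol\phi$ and $p_{ij}(\lambda)=(\boldsymbol NP(\boldsymbol N;\lambda))_{ij}$. Note that $e_i(0)=0$.

**Lemma A.1.** *We have $\boldsymbol\mu=\int\boldsymbol e\,d\nu$, and for every $\boldsymbol w\in\mathbb R^t$,*
$$\begin{aligned}\boldsymbol w^{\sf T}\boldsymbol\Omega\boldsymbol w={}&\int\mathbb E\Big(\boldsymbol w^{\sf T}(\boldsymbol e-\boldsymbol\mu)X_*+\boldsymbol w^{\sf T}P(\boldsymbol N;\lambda)\boldsymbol\Phi V\Big)^2d\nu+\sum_j\sigma_j^2\int\Big(\sum_iw_ip_{ij}\Big)^2d\nu\\&+\int\lambda\,\boldsymbol w^{\sf T}Q(\boldsymbol N;\lambda)\boldsymbol\Delta^\circ Q(\boldsymbol N;\lambda)^{\sf T}\boldsymbol w\,d\nu .\end{aligned}$$
*Moreover, $P(\boldsymbol N;\lambda)(\boldsymbol\phi+\boldsymbol N\boldsymbol\mu)=\boldsymbol e(\lambda)-\boldsymbol\mu$.*

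*Proof.* For small $z$, (5) gives
$$\int\frac{\lambda\,d\nu}{\mathsf x(z)-\lambda}=\delta\mathcal R(z),\qquad\int\frac{d\nu}{\mathsf x(z)-\lambda}=\frac1{a(z)},\qquad a(z):=\frac1z+K(z).\tag{12}$$
Since $Q=1/(z(\mathsf x-\lambda))$, it follows that $\int\lambda Q\,d\nu=\delta K$ and $\int P\,d\nu=0$. Also $(1+\delta\mathcal R)P=\lambda Q-\delta K$, and $\boldsymbol\phi+\boldsymbol N\boldsymbol\mu=(\boldsymbol I+\delta\mathcal R(\boldsymbol N))\boldsymbol\phi$. This proves the first and last claims.

Let $\boldsymbol\Gamma^\circ$ be the second-moment matrix of
$$\boldsymbol\phi X_*+\boldsymbol\Phi(\hat X-\boldsymbol\Psi W)=(\boldsymbol\phi+\boldsymbol N\boldsymbol\mu)X_*+\boldsymbol\Phi V+\boldsymbol N\,\mathrm{diag}(\sigma)\,\xi.\tag{13}$$
Stein's lemma gives $\boldsymbol\Delta=\boldsymbol\Delta^\circ+\boldsymbol\Sigma$ and $\boldsymbol\Gamma=\boldsymbol\Gamma^\circ+zz'\cdot\boldsymbol\Omega$. Eliminating $\boldsymbol\Delta,\boldsymbol\Sigma,\boldsymbol\Gamma$ from (10) yields
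$$\mathsf d\cdot\boldsymbol\Omega=\delta\,\mathsf r\cdot\boldsymbol\Delta^\circ+\delta\,\mathsf c\cdot\boldsymbol\Gamma^\circ,\qquad \mathsf c=\mathsf r^2+\mathsf k-zz'\mathsf k^2,\qquad\mathsf d=1-zz'(\mathsf k+\delta\mathsf c).$$
The series $\mathsf d$ has constant term $1$, so it is invertible.

Using $\mathsf r=K(z)+z'\mathsf k=K(z')+z\mathsf k$, we find
$$\mathsf c=K(z)K(z')+\mathsf k\,(1+\mathcal R(z)+\mathcal R(z'))=\big(K(1+\mathcal R)\big)[z,z'].$$
Since $\mathsf x=a+\delta K(1+\mathcal R)$, this gives $\mathsf d=-zz'\,\mathsf x[z,z']$. Partial fractions and (12) now show that
$$\int\lambda\,Q(z;\lambda)Q(z';\lambda)\,d\nu=\frac{\delta\mathsf r}{\mathsf d},\qquad\int P(z;\lambda)P(z';\lambda)\,d\nu=\frac1{zz'}\Big(\frac{a[z,z']}{\mathsf x[z,z']}-1\Big)=\frac{\delta\mathsf c}{\mathsf d}.$$
Hence $\boldsymbol\Omega=\int(\lambda Q\boldsymbol\Delta^\circ Q^{\sf T}+P\boldsymbol\Gamma^\circ P^{\sf T})\,d\nu$, with $P$ and $Q$ evaluated at $\boldsymbol N$. Substituting (13) and using (11) completes the proof. ∎

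### A.2 The nonlinear part of the denoisers

Suppose all $\sigma_i>0$. Then $(\tilde X_1,\dots,\tilde X_t)$ is equivalent to a scalar Gaussian channel with signal-to-noise ratio
$$\gamma_t=\boldsymbol\mu^{\sf T}(\boldsymbol\Omega+\mathrm{diag}(\sigma^2))^{-1}\boldsymbol\mu.$$
Put $\gamma_0=0$.

**Lemma A.2.** *If $\gamma>0$ and $\gamma_{t-1}\le\gamma$, then $\mathbb E(aX_*+V')^2\ge a^2v(\gamma)$ for all $a\in\mathbb R$ and $V'\in\mathrm{span}(V_1,\dots,V_{t-1})$.*

*Proof.* By scaling, it suffices to bound $v'=\mathbb E(X_*-V')^2$. Adjoin to $\tilde X_1,\dots,\tilde X_{t-1}$ an observation of $X_*$ in independent Gaussian noise, so that the total signal-to-noise ratio is $\gamma$. The sufficient statistic is $X'=X_*+W'$ with $W'\sim\mathcal N(0,1/\gamma)$. By (11), $W'$ is orthogonal to $V'-X_*$. The best convex combination of $V'$ and $X'$ therefore has error $v'/(1+\gamma v')$. This is at least $\mathrm{mmse}(\gamma)$, which rearranges to $v'\ge v(\gamma)$. ∎

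### A.3 Removing the free cumulants

Let $k_1(x)=1$ and $k_2(x)=1+\delta\mathcal M(x)$. For a polynomial $p$ and $j\in\{1,2\}$, let $\mathcal T_jp(\zeta)$ be the constant term in the Laurent expansion at $x=\infty$ of
$$\frac{p(x)\,k_j(x)}{1-\zeta D(x)}.$$
Since $D(x)\sim1/x$ and $k_j(\infty)=1$, the map $\mathcal T_j$ preserves degrees and leading coefficients. It is thus a linear bijection of the polynomials. Also $\mathcal T_j1=1$ and $\mathcal T_1p(0)=p(0)$.

**Lemma A.3.** *With $\boldsymbol E,\boldsymbol F$ as in (9), we have $\mathcal T_1e_i=E_i$ and $\mathcal T_2p_{ij}=F_{ij}$.*

*Proof.* Expanding in powers of $1/x_0$ shows that $\mathcal T_j$, applied coefficientwise, maps $1/(x_0-\lambda)$ to $k_j(x_0)/(x_0(1-\zeta D(x_0)))$. Taking $x_0=\mathsf x(z)$ gives
$$\mathcal T_1Q=\frac1{T(z)(1-\zeta z)},\qquad\mathcal T_2Q=\frac1{(1+\mathcal R(z))(1-\zeta z)}.$$
Since $\lambda Q=(TQ-1)/z$, we obtain $\mathcal T_1(\lambda Q)=\mathcal T_2P=\zeta/(1-\zeta z)$. Now substitute $\boldsymbol N$ for $z$. ∎

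## Appendix B: Estimates near the Origin

We assume (A2) in this appendix. For a large constant $C_0$, let
$$\mathcal O=\{\zeta\ne0:\ \mathrm{Re}\,\zeta\ge C_0|\zeta|^{1+\alpha}\}.$$
This set is bounded. It contains a closed disc and an interval $(0,c]$. Call a polynomial $H$ *$m$-small* if $|H(\zeta)|\le m/\sqrt{\mathrm{Re}\,\zeta}$ on $\mathcal O$.

### B.1 The transforms are bounded on $\mathcal O$

Let $g(u)=\int\rho(u')\,du'/(u-u')$. By the Plemelj–Privalov theorem, $g$ extends $\alpha$-Hölder continuously to each closed half-plane. Its boundary values from above and below satisfy $g_--g_+=2\pi i\rho$. Since $\rho$ is even, $g_\pm(0)=\mp i\pi\rho(0)$.

At $x=u^2$, the factors $1+\mathcal M$ and $1+\delta\mathcal M$ equal $ug$ and $\beta ug+1-\beta$, in an order that depends on the sign of $\delta-1$. Hence
$$D(u^2)=\frac{B(u)}u,\qquad B(u)=g(u)\big(\beta ug(u)+1-\beta\big).\tag{14}$$
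The function $B$ is odd and bounded, and $k_2(u^2)$ is bounded.

**Lemma B.1.** *If $C_0$ is large enough, then $\mathcal T_1p$ and $\mathcal T_2p$ are $C\|p\|_\rho$-small for every real polynomial $p$.*

*Proof.* Let $b=(1-\beta)\pi\rho(0)\ge c$ and $B_0=\sup|B|\ge b$. For $\mathrm{Im}\,u\ge0$ we have $B(u)=-ib+O(|u|^\alpha)$. We claim that
$$|u-\zeta B(u)|\ge\tfrac13|u+ib\zeta|>0\qquad(\zeta\in\mathcal O,\ \mathrm{Im}\,u\ge0).\tag{15}$$
If $|u|\ge2B_0|\zeta|$, the left side is at least $|u|/2$, while $|u+ib\zeta|\le3|u|/2$. Otherwise, $u-\zeta B(u)=u+ib\zeta+O(|\zeta|^{1+\alpha})$. Since $|u+ib\zeta|\ge b\,\mathrm{Re}\,\zeta\ge bC_0|\zeta|^{1+\alpha}$, the claim follows for large $C_0$. By oddness, (15) holds in the lower half-plane with $u-ib\zeta$ on the right.

Write $k(u)=k_j(u^2)$ and $J(u)=k(u)/(u-\zeta B(u))$. Integrate over a large circle and use (15) to collapse the contour onto the real line:
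$$\mathcal T_jp(\zeta)=\frac1{2\pi i}\oint p(u^2)J(u)\,du=\frac1{2\pi i}\int_{\mathbb R}p(u^2)\,(J_--J_+)(u)\,du .$$
Here
$$J_--J_+=\frac{k_--k_+}{u-\zeta B_-}+\frac{\zeta k_+(B_--B_+)}{(u-\zeta B_+)(u-\zeta B_-)}.$$
The jumps of $k$ and $B$ are $O(\rho(u))$, and $2b|\zeta|\le|u+ib\zeta|+|u-ib\zeta|$. Therefore
$$|J_--J_+|\le C\rho(u)\big(|u+ib\zeta|^{-1}+|u-ib\zeta|^{-1}\big).$$
We conclude by Cauchy–Schwarz, since $\rho$ is bounded and $\int|u\pm ib\zeta|^{-2}du=\pi/(b\,\mathrm{Re}\,\zeta)$. ∎

### B.2 From $\mathcal O$ to a disc

**Lemma B.2.** *There is a constant $r_0\in(0,1]$ with the following property. Let $H$ be $m$-small, let $0<2\tau\le r\le r_0$, and let $a>0$ satisfy $m/\sqrt\tau\le a\le M$. If $|H|\le M$ on $|\zeta|\le2r$, then*
$$|H(\zeta)|\le a\,(M/a)^{36\tau/r}\qquad\text{for }|\zeta|\le\tau.$$

*Proof.* Put $\tilde H(\zeta)=H(\zeta+\tau)$. If $\zeta\in\mathcal O\cup\{0\}$, $|\zeta|\le r$ and $r_0$ is small, then
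$$C_0|\zeta+\tau|^{1+\alpha}\le C_0|\zeta|^{1+\alpha}+\tau\le\mathrm{Re}(\zeta+\tau).$$
So $\zeta+\tau$ lies in $\mathcal O$ and has real part at least $\tau$. Hence $|\tilde H(\zeta)|\le a$ at such points.

It remains to treat $\mathcal U=\{|\zeta|<r\}\setminus(\mathcal O\cup\{0\})$. On this set, put $z=-\zeta$ and $w=z-C_1z^{1+\alpha}$, using the principal branch. We choose $C_1$ and then $r_0$ so that $\mathrm{Re}\,w>0$ and $|z|/2\le|w|\le2|z|$ on $\mathcal U$. To see that this is possible, note that $\mathrm{Re}\,z>-C_0|z|^{1+\alpha}$ on $\mathcal U$, so $|\arg z|\le2\pi/3$ for small $r_0$. Fix an angle $\vartheta\in(\pi/(2+2\alpha),\pi/2)$.

- If $|\arg z|\ge\vartheta$, then $\mathrm{Re}\,z^{1+\alpha}\le-c|z|^{1+\alpha}$, and a large $C_1$ gives $\mathrm{Re}\,w>0$.
- If $|\arg z|<\vartheta$, then $\mathrm{Re}\,w\ge|z|\cos\vartheta-C_1|z|^{1+\alpha}>0$ for small $r_0$.

The function $\omega=9\,\mathrm{Re}\,\frac{w}{w+r}$ is harmonic on $\mathcal U$, and
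$$\frac{9|w|^2}{(|w|+r)^2}\le\omega\le\frac{9|w|}r.$$
Thus $\omega\ge0$, its boundary values on $|\zeta|=r$ are at least $1$, and $\omega\le36\tau/r$ for $|\zeta|\le2\tau$. The maximum principle gives $\log|\tilde H|\le\log a+\omega\log(M/a)$ on $\mathcal U$, which proves the claim. ∎

**Lemma B.3.** *Let $H$ be an $m$-small polynomial.*

*(i) If $\deg H\le\ell$, then $|H(\zeta)|\le Cm\tau^{-1/2}e^{C\ell\tau}$ for $|\zeta|\le\tau\le r_0/2$.*

*(ii) If $H$ vanishes at $0$ to order $k\ge(\deg H)/(2L)$, then $|H(\zeta)|\le Cm\sqrt L\,2^{-k}$ for $|\zeta|\le c/L$.*

*(iii) If $H(0)=1$ and $|H|\le M$ on $|\zeta|\le2r$, where $r\le r_0$, then $m^2\ge cr/\log(eM)$.*

*Proof.* (i) We have $|H|\le Cm$ on a fixed disc in $\mathcal O$. Cauchy's estimates then give $|H|\le mC^{\ell+1}$ on $|\zeta|\le2r_0$. Apply Lemma B.2 with $r=r_0$, $a=m/\sqrt\tau$ and $M=aC^{\ell+1}$.

(ii) Part (i) with $\tau=r_0/(2L)$ bounds $|H|$ by $Cm\sqrt L\,e^{Ck}$ on $|\zeta|\le\tau$. The Schwarz lemma improves this by the factor $(|\zeta|/\tau)^k$.

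(iii) Take $a=1/e$ and $\tau=r/(72\log(eM))$. If $m\le a\sqrt\tau$, then Lemma B.2 gives $1=|H(0)|\le e^{-1/2}$, a contradiction. ∎

## Appendix C: Proof of Theorem 1

We may assume $L\le t$. Let $\theta=1-\delta_*+c_*/t_{\rm eff}$, where $c_*$ is a small constant. Since $t_{\rm eff}\ge\log2$, we can ensure that $1-\theta\ge\delta_*/2$. Suppose that $\gamma\,\mathrm{mmse}(\gamma)\ge1-\theta$. By (3), $v=v(\gamma)$ then satisfies
$$\gamma v\ge\frac{1-\theta}\theta\ge\frac{\delta_*}2.\tag{16}$$

It suffices to prove $\gamma_t\le\gamma$, because every function of $\tilde X_1,\dots,\tilde X_t$ has error at least $\mathrm{mmse}(\gamma_t)$. Suppose instead that $t'\le t$ is the first index with $\gamma_{t'}>\gamma$. All vectors below have length $t'$. The vector $\boldsymbol\Phi V$ involves only $V_1,\dots,V_{t'-1}$, so Lemmas A.1 and A.2 give, for every $\boldsymbol w$,
$$\boldsymbol w^{\sf T}\boldsymbol\Omega\boldsymbol w\ge v\int\big(\boldsymbol w^{\sf T}(\boldsymbol e-\boldsymbol\mu)\big)^2d\nu+\sum_j\sigma_j^2\int\Big(\sum_iw_ip_{ij}\Big)^2d\nu.\tag{17}$$

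**A residual polynomial of small norm.** Choose $\boldsymbol w$ with $\boldsymbol w^{\sf T}\boldsymbol\mu=1$ and
$$\boldsymbol w^{\sf T}\boldsymbol\Omega\boldsymbol w+\sum_i\sigma_i^2w_i^2=\frac1{\gamma_{t'}}<\frac1\gamma.\tag{18}$$
Under $\nu$, the polynomial $\boldsymbol w^{\sf T}\boldsymbol e$ has mean $1$. By (16)–(18), its variance is less than $\theta/(1-\theta)$. Therefore $p=1-(1-\theta)\boldsymbol w^{\sf T}\boldsymbol e$ satisfies $p(0)=1$ and
$$\int p^2d\nu<\theta^2+\theta(1-\theta)=\theta.$$
By (4),
$$\delta_*\|p\|_\rho^2<c_*/t_{\rm eff}.\tag{19}$$

**The transform of $p$ is bounded on a disc.** Apply (17) to the $i$-th coordinate vector and add $\mu_i^2\ge v\mu_i^2$. With (8), this gives
$$v\int e_i^2\,d\nu+\sum_j\sigma_j^2\int p_{ij}^2\,d\nu\le\mathbb EX_i^2\le\frac{\sigma_i^2}{\eta^2}.$$
By Lemmas A.3 and B.1, $E_i$ is $C\sigma_i/(\eta\sqrt v)$-small and $F_{ij}$ is $C\sigma_i/(\eta\sigma_j)$-small.

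We have $\deg E_j\le t$ and $E_j'(0)=\phi_j$. Lemma B.3(i) with $\tau=r_0/(2t)$ and Cauchy's estimate give
$$|\phi_j|\le\frac{Ct^{3/2}\sigma_j}{\eta\sqrt v}.$$
By (7), $F_{ij}=\sum_{k\ge1}\zeta^k(\boldsymbol N^k)_{ij}$ contains only powers with $(i-j)/(2L)\le k\le i-j$. Lemma B.3(ii) therefore gives
$$|F_{ij}(\zeta)|\le\frac{C\sqrt L\,\sigma_i}{\eta\,\sigma_j}\qquad\text{for }|\zeta|\le c/L.$$
Finally, (18) gives $|w_i|\le1/(\sigma_i\sqrt\gamma)$.

Now let
$$H=\mathcal T_1p=1-(1-\theta)\,\zeta\,\boldsymbol w^{\sf T}(\boldsymbol I+\boldsymbol F)\boldsymbol\phi.$$
When the three bounds are multiplied, the factors $\sigma_i$ and $\sigma_j$ cancel. Summing at most $t^2$ terms and using $L\le t$ and (16), we get
$$|H(\zeta)|\le1+\frac{Ct^4}{\eta^2\sqrt{\gamma v}}\le\frac{Ct^4}{\eta^2}\qquad\text{for }|\zeta|\le c/L.$$

**Conclusion.** The polynomial $H$ is $C\|p\|_\rho$-small and satisfies $H(0)=1$. Lemma B.3(iii) gives $\|p\|_\rho^2\ge c/(L\log(t/\eta))$. Since $\deg H\le t$, Lemma B.3(i) with $\tau=r_0/(2t)$ also gives $\|p\|^2_\rho\ge c/t$. Hence $\|p\|_\rho^2\ge c/t_{\rm eff}$, with $c$ independent of $c_*$. This contradicts (19) when $c_*$ is small. ∎

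## Appendix D: Proof of Theorem 2

We assume (A3) in this appendix. Let $u_0=s_++1$ and $Z(u)=u/B(u)=1/D(u^2)$. Let $\mathcal K=Z_+([-u_0,u_0])$ be the curve traced by the boundary values of $Z$.

### D.1 Inverting the transforms

**Lemma D.1.** *On $[-u_0,u_0]$ we have $|g_+|,|B_+|\ge c$, and hence $c|u|\le|Z_+(u)|\le C|u|$. Moreover, there is a real polynomial $\chi$, depending only on $\rho$ and $\delta_0$, such that $\chi(0)=1$ and*
$$|\chi(\zeta)|\le1,\qquad|1-\chi(\zeta)|\ge c|\zeta|\qquad\text{for }\zeta\in\mathcal K.$$

*Proof.* For $u>0$ we have $\mathrm{Im}\,g_+(u)\le0$, and monotonicity of $\rho$ gives
$$\mathrm{Re}\,g_+(u)=\int_0^\infty\frac{\rho(u-a)-\rho(u+a)}a\,da>0.$$
Also $g_+(0)\ne0$ and $g_+(-u)=-\overline{g_+(u)}$. The second factor of $B$ in (14) has real part at least $1-\beta$. This proves the first claim.

For $0<u\le u_0$, write $1/Z_+=g_+\cdot(\beta g_++(1-\beta)/u)$. The arguments of the two factors lie in $[-\pi/2,0]$ and $[-\pi/2+c,0]$. Hence $\mathcal K$ lies in the sector
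$$\mathcal S=\{0\}\cup\{|\zeta|\le C,\ |\arg\zeta|\le\pi-c\}.$$
The same formula shows that $\mathrm{Re}(1/\zeta)\ge1-C_2$ on $\mathcal K\setminus\{0\}$, for a constant $C_2>0$.

The set $\mathcal S$ has connected complement and avoids $-1/C_2$. By Runge's theorem, for any $\epsilon'>0$ there is a real polynomial $a$ within $\epsilon'$ of $-C_2/(1+C_2\zeta)$ on $\mathcal S$. Put $\chi=1-\zeta(1+\zeta a)$. For small $\epsilon'$,
$$\frac1{1-\chi(\zeta)}=\frac1\zeta+C_2+O(\epsilon')\qquad\text{on }\mathcal S\setminus\{0\}.$$
On $\mathcal K\setminus\{0\}$ the right side has modulus at most $C/|\zeta|$. Its real part is at least $1/2$, which is equivalent to $|\chi|\le1$. ∎

**Lemma D.2.** *Let $p$ be a real polynomial.*

*(i) If $H=\mathcal T_1p$, then $\|p\|_\rho\le C\|H\circ Z_+\|_{L^2[-u_0,u_0]}+C\sup_{\mathcal K}|\zeta H|$.*

*(ii) If $H=\mathcal T_2p$ and $H(0)=0$, then $\|p\|_\rho\le C\sup_{\mathcal K}|H/\zeta|$.*

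*Proof.* Let $H=\mathcal T_jp$ and define
$$f(u)=\frac{H(Z(u))}{k_j(u^2)}\cdot\frac{uZ'(u)}{2Z(u)}.$$
The functions $g$ and $\beta g+(1-\beta)/u$ are Cauchy transforms of probability measures on $[-s_+,s_+]$, so they have no zeros off that interval. Hence $f$ is even and analytic off $[-s_+,s_+]$.

We claim that $p(u^2)$ is the polynomial part of $f$ at infinity. Since $f$ differs from its polynomial part by $O(u^{-2})$, the transform of that part is
$$\frac1{2\pi i}\oint\frac{H(Z)\,Z'}{2(Z-\zeta)}\,du=H(\zeta),$$
where we used that $Z\sim u^2$ winds twice. The claim follows because $\mathcal T_j$ is injective.

Thus, for $u\in[-s_+,s_+]$, the value $p(u^2)$ is the Cauchy integral of $f$ over the rectangle with corners $\pm u_0\pm i\epsilon'$. The vertical sides contribute $o(1)$ as $\epsilon'\to0$. Convolution with $1/(u\pm i\epsilon')$ has norm at most $2\pi$ on $L^2(\mathbb R)$. Therefore
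$$\|p\|_\rho\le C\limsup_{\epsilon'\to0}\|f(\cdot+i\epsilon')\|_{L^2[-u_0,u_0]}.$$
On these segments, $|uZ'/Z|=|1-uB'/B|\le C(1+|u||g'|)$. The function $g'$ is the Cauchy transform of $\rho'\in L^2$, so its $L^2$ norm on horizontal lines is at most $C$. With $|u|\le C|Z|$, this proves (i).

For (ii), recall that $k_2$ equals $ug$ or $B/g$. In both cases $Z/k_2$ is bounded on these segments, by Lemma D.1. ∎

### D.2 A linear scheme

A *linear scheme* uses $\boldsymbol s^1=\phi_1\boldsymbol y$ and
$$\hat{\boldsymbol x}^{i-1}=\sum_{j<i}N_{ij}\tilde{\boldsymbol x}^j,\qquad\boldsymbol s^i=\boldsymbol r^{i-1}+\phi_i\boldsymbol y\qquad(i\ge2).$$
When $\boldsymbol y=\boldsymbol A\boldsymbol x^*$, these coefficients are the $\boldsymbol\phi$ and $\boldsymbol N$ of state evolution, and $V=0$, $\boldsymbol\Delta^\circ=0$. By (9), $\boldsymbol E(\zeta)+\boldsymbol F(\zeta)\xi$ is the solution of the scalar recursion
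$$x_i=\zeta\Big(\phi_i+\sum_{j<i}N_{ij}\tilde x_j\Big),\qquad\tilde x_j=x_j+\xi_j.\tag{20}$$
Each step multiplies an affine function of the stored values by $\zeta$. Let $k_0=\deg\chi$.

**Lemma D.3.** *For integers $k,\ell\ge1$, there is a linear scheme with $k_0k\ell$ steps and window $2k_0\ell$, and a vector $\boldsymbol w$ supported on the last window, such that*
$$\theta_0:=\int(1-\boldsymbol w^{\sf T}\boldsymbol e)^2d\nu\le1-\delta_*+\frac C{k\ell}.$$
*With $M=\ell^CC^k$, each of the quantities*
$$\int e_i^2\,d\nu,\qquad\sum_j\int p_{ij}^2\,d\nu,\qquad\|\boldsymbol w\|^2+\sum_j\int\Big(\sum_iw_ip_{ij}\Big)^2d\nu$$
*is at most $M$. If $\ell=1$, the window can be taken to be $1$.*

*Proof.* We will arrange that $1-\boldsymbol w^{\sf T}\boldsymbol E$ equals
$$H=\frac1{k\ell}\sum_{j=0}^{k\ell-1}\chi^j=\Big(\frac1\ell\sum_{j=0}^{\ell-1}\chi^j\Big)\sum_{i=0}^{k-1}c_i(1-\chi^\ell)^i,\qquad c_i=\frac{(-1)^i}k\binom k{i+1}.$$

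*Construction.* A *block* takes as input an affine function $Y_0$ of the values stored in the previous block. For $j=0,\dots,\ell-1$, it evaluates $(1-\chi)Y_j$ by Horner's rule. This takes $k_0$ steps of (20), because $1-\chi(0)=0$. Call the stored result $U_j$, and set $Y_{j+1}=Y_j-U_j$. When $\xi=0$, we have $Y_j=\chi^jY_0$ and $\sum_jU_j=(1-\chi^\ell)Y_0$.

Run $k$ blocks. The first has input $c_{k-1}$. Block $i+1$ has input $c_{k-1-i}+\sum_jU_j$, where the $U_j$ come from block $i$. When $\xi=0$, the average $\ell^{-1}\sum_{j<\ell}Y_j$ in the last block equals $H$. Since $c_0=1$, this average has the form $1-\boldsymbol w^{\sf T}\tilde x$ with $|w_i|\le1$. Each step reads only the current and the previous block, so the window is $2k_0\ell$.

*Stability.* Let $\zeta\in\mathcal K$ and $|\xi_j|\le1$ for all $j$. Then $Y_{j+1}=\chi Y_j+O(1)$ and $|\chi|\le1$, so $|Y_j|\le|Y_0|+C\ell$ within a block. Since $|c_i|\le2^k$, every bracket in (20) is at most $\ell C^k$. Hence
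$$|E_i/\zeta|,\ |F_{ij}/\zeta|\le\ell C^k\qquad\text{on }\mathcal K.\tag{21}$$
If $\ell=1$, we can instead evaluate $1-H$ directly by Horner's rule, which needs window $1$. Its coefficients are at most $C^k$, so (21) still holds.

*Norms.* The bounds by $M$ follow from (21), Lemma D.2 and (4). For the atom at zero in (4), we use the Nikolskii inequality $|p(0)|\le C(1+\deg p)\|p\|_\rho$, which holds because $\rho\ge c$ near $0$. Finally, Lemma D.1 gives $|H|\le\min\{1,C/(k\ell|\zeta|)\}$ on $\mathcal K$. Lemma D.2(i) then yields $\|1-\boldsymbol w^{\sf T}\boldsymbol e\|_\rho^2\le C/(k\ell)$. ∎

### D.3 Proof of part (a)

If $t<k_0$, the zero estimate suffices. Otherwise, take
$$\ell=\max\Big\{1,\Big\lfloor\frac{\min(L,t)}{2k_0}\Big\rfloor\Big\},\qquad k=\min\Big\{\Big\lfloor\frac t{k_0\ell}\Big\rfloor,\ \lfloor c\log(1/\eta)\rfloor\Big\}.$$
Choose $c$ small, and then the exponent in $\eta\le(2t)^{-C}$ large. This ensures $k\ge1$ and $M^2\le1/\eta$, and makes $k\ell$ at least a constant multiple of $t_{\rm eff}$.

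Use the scheme of Lemma D.3, preceded by idle steps so that it ends at time $t$. Its window is at most $L$. Set $\sigma_i^2=2\eta^2M\le1$ for all $i$. Lemma A.1 gives $\mathbb EX_i^2\le2M$, so (8) holds. By the same lemma, the estimate $\hat{\boldsymbol x}^t=\sum_iw_i\tilde{\boldsymbol x}^i$ has error at most
$$\theta_0+2\eta^2M^2\le1-\delta_*+\frac C{t_{\rm eff}}.$$
This error bound remains valid if the $\sigma_i$ are decreased. ∎

### D.4 Proof of part (b)

Take $k=1$ and $\ell=\lceil C/\Delta\rceil$ in Lemma D.3, so that $\theta_0\le1-\delta_c-\Delta/2$ and $M\le C\Delta^{-C}$. Let $a$ and $b^2$ be the mean and variance of $\boldsymbol w^{\sf T}\boldsymbol e$ under $\nu$. From $\theta_0=(1-a)^2+b^2$, we get
$$a\ge1-\sqrt{\theta_0}\ge c,\qquad \frac{b^2}{a^2}\le\frac{\theta_0}{1-\theta_0}.$$

As in orthogonal AMP [MP17], we repeat the linear scheme in rounds, each time applying it to the current residual. We keep $\sigma_i^2=2\eta^2M\le1$. A round outputs $X'=\boldsymbol w^{\sf T}\tilde X/a$, which has the form $X_*+\mathcal N(0,1/\gamma)$. The next round uses
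$$V'=\frac{\mathbb E[X_*\mid X']-\gamma\,\mathrm{mmse}(\gamma)X'}{1-\gamma\,\mathrm{mmse}(\gamma)},$$
and the first round uses $V'=0$. The posterior mean has derivative $\gamma\,\mathrm{Var}(X_*\mid X')$. So $V'$ is a smooth Lipschitz function of $X'$ with mean derivative zero, and Stein's lemma gives $\mathbb E(X_*-V')^2=v(\gamma)\le1$.

With indices counted from the start of the round, the denoisers are
$$\hat X_{i-1}=\sum_{j<i}N_{ij}(\tilde X_j-\mu_jV')-\phi_iV',\qquad S_i=R_{i-1}+\phi_iG .$$
Index $0$ denotes the last step of the previous round, and $R_0=0$ in the first round. The window is $2k_0\ell\le C/\Delta$.

Because $V'$ has mean derivative zero, the matrix $\boldsymbol N$ of the whole run is block diagonal. Every round therefore has the same $\boldsymbol e$ and $\boldsymbol\mu$. Within a round, $\boldsymbol\Phi V=-(\boldsymbol\phi+\boldsymbol N\boldsymbol\mu)V'$. By the last claim of Lemma A.1, the first term in that lemma becomes
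$$\mathbb E(X_*-V')^2\int\big(\boldsymbol w^{\sf T}(\boldsymbol e-\boldsymbol\mu)\big)^2d\nu.$$
In particular $\mathbb EX_i^2\le2M$, so (8) holds.

By the definition of $\delta_c$, we have $v(\gamma)\le\delta_c/((1-\delta_c)\gamma)$. The signal-to-noise ratio $\gamma'$ of the next output thus satisfies
$$\frac1{\gamma'}\le\frac{\theta_0}{1-\theta_0}\,v(\gamma)+C\eta^2M^2\le\frac{1-\Delta/2}\gamma+C\eta^2M^2.$$
The first round gives $1/\gamma\le C$. After $j+1$ rounds, the output has error at most $Ce^{-j\Delta/2}+C\eta^2M^2/\Delta$. This is at most $\epsilon$ for $j=\lceil C\Delta^{-1}\log(2/\epsilon)\rceil$ and $\eta\le c\sqrt\epsilon\,\Delta^C$. Each round takes at most $C/\Delta$ iterations. ∎

## Appendix E: Proof of Theorem 3

Since $X_*$ is Gaussian, Stein's lemma gives $\mathbb E\,V_iX_*=0$. Lemma A.1 then implies
$$\mathbb E(X_*-\boldsymbol w^{\sf T}X)^2\ge\int(1-\boldsymbol w^{\sf T}\boldsymbol e)^2d\nu.$$
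The best estimate of $X_*$ from the window at time $t$ is linear. Let $\boldsymbol w$ be its coefficient vector, and put $p_t=1-\boldsymbol w^{\sf T}\boldsymbol e$ and $H_t=\mathcal T_1p_t=1-\boldsymbol w^{\sf T}\boldsymbol E$. By (4),
$$\mathrm{MSE}_t\ge1-\delta_*+\delta_*\|p_t\|_\rho^2,\qquad\|p_t\|_\rho\le1.$$
By Lemma B.1, $H_t$ is $C\|p_t\|_\rho$-small. By (9),
$$E_t=\zeta\Big(\phi_t+\sum_jN_{tj}E_j\Big).\tag{22}$$

**Part (a).** Suppose that $\|p_t\|_\rho\le m$ for all $t\ge t_0$, where $m$ is a small constant. Then $|H_t|\le Cm$ on a fixed closed disc in $\mathcal O$. Since $H_t(0)=1$, the polynomial $H_t$ is not constant, so $1-H_t$ is a nonzero multiple of $E_t$. For $t>t_0$, (22) therefore takes the form
$$\frac{1-H_t(\zeta)}\zeta=a_t+b_tH_{t-1}(\zeta)$$
for some scalars $a_t,b_t$.

Subtracting the values of this identity at two fixed points of the disc gives $|b_t|\ge c/m$. The leading coefficient of $H_t$ is $-b_t$ times that of $H_{t-1}$, so its modulus grows by a factor of at least $c/m$ per step. But $\deg H_t\le t$, and Cauchy's estimate on the disc bounds the leading coefficient by $C^t$. For small $m$, this is a contradiction.

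**Part (b).** Let $\phi_t=\phi$ and $\sum_jN_{tj}=z_0$ for $t\ge t_0$. Put $\tilde E_t=(1-z_0\zeta)E_t-\phi\zeta$. By (22), $\tilde E_t=\zeta\sum_jN_{tj}\tilde E_j$ for $t\ge t_0$. By (7), $\tilde E_t$ then vanishes at $0$ to order at least $(t-t_0)/(2L-1)$.

With $b_t=z_0+\phi\sum_jw_j$, define
$$J_t=(1-z_0\zeta)H_t-(1-b_t\zeta)=-\sum_jw_j\tilde E_j.$$
This polynomial has degree at most $t+1$ and is $C(1+|z_0|+|b_t|)$-small. For large $t$, it vanishes at $0$ to order at least $(t+1)/(2L)$. By Lemma B.3(ii), $J_t=o(1+|b_t|)$ uniformly on $|\zeta|\le r:=c/L$, as $t\to\infty$. We take $c$ small enough that $r,r/2\in\mathcal O$. Evaluating at $\zeta=r$ shows that $b_t$ is bounded, so $J_t\to0$ on this disc. There are two cases.

- If $|z_0|\ge1/r$, evaluating at $\zeta=1/z_0$ gives $b_t\to z_0$. Then $(1-z_0\zeta)(H_t-1)\to0$, so $H_t\to1$ at one of the points $r$ and $r/2$.
- If $|z_0|<1/r$, then $|1-z_0\zeta|\le2$ at both points, while $|1-b_t\zeta|\ge1/3$ at one of them.

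In both cases, $\max\{|H_t(r)|,|H_t(r/2)|\}\ge1/6-o(1)$. Since $H_t$ is $C\|p_t\|_\rho$-small, we conclude that $\liminf_t\|p_t\|_\rho^2\ge c/L$. ∎
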